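# Heritability under monotone allelic effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual heritability compares the phenotypes that one individual would have under two genotypes, so data can only bound it. The usual remedy in causal inference is monotonicity, which here says that each allele acts in the same direction in every individual. We ask how much this assumption narrows the bounds. For a binary trait and one locus it gives point identification. We prove that its value decays exponentially in the sum of the allelic log odds ratios, allowing arbitrary allele frequencies, linkage and epistasis. We also obtain two tight bounds in closed form. The first covers additive quantitative traits within a family, for any number of loci. The second uses only the prevalence and marginal risk differences of a binary trait, and involves Takagi's nowhere differentiable function.

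## 1 Introduction

Heritability measures how much of the variation in a trait is caused by genes. Lei, Shi, Cao and Zhao (2026) made this precise by comparing an individual with a hypothetical twin who has a fresh genotype and the same environment. Their *counterfactual heritability* $\xi$ depends on the joint distribution of the potential outcomes and is only partially identified. Their lower bound is tight, but their upper bound $\xi_u'$ assigns to the genes all variation that measured covariates leave unexplained.

It is natural to hope that such large values require implausible biology, with an allele raising the trait in some people and lowering it in others. Excluding these reversals is the assumption of monotone treatment response (Manski, 1997). It identifies the probabilities of causation (Tian and Pearl, 2000) and related quantities with many binary causes (Lu et al., 2023). It has also been proposed as a typical feature of genotype-phenotype maps (Gjuvsland et al., 2013). How much does it tell us about $\xi$?

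Existing results answer this only for small problems. With two genotypes, the tight bound follows from directional optimal transport (Rogers, 1999; Nutz and Wang, 2022). Côté and Wang (2026) treat a chain of doses and a different functional. For discrete outcomes, Hashimoto, Kawakami and Tian (2026) and Zhou and Sun (2026) optimize over distributions of response types, whose number would be doubly exponential in the number of loci. Multi-marginal transport (Gao, Ge and Qian, 2025) would need one marginal per genotype. The remaining tool is the Efron–Stein inequality (Efron and Stein, 1981; Gao and Zhao, 2024), which is not tight in general.

In this article we answer the question for any number of loci. Our main result, Theorem 2.1, constructs a monotone causal model that reproduces the observed distribution exactly and comes exponentially close to $\xi_u'$. Theorem 3.1 solves the monotone transport problem exactly for the additive model within a family, and Theorem 3.2 gives the tight bound from summary statistics of a binary trait. In each case the answer depends on the *sum* of the allelic effects, whereas classical heritability depends on their *sum of squares*.

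## 2 Counterfactual heritability under monotonicity

### 2.1 Definition of the monotone upper bound

Let $X$ be a covariate with finitely many values, such as the parental haplotypes. Given $X=x$, the genotype $G$ has a finite support $\mathcal G_x\subset[0,1]^d$. The coordinate $G_j$ is the scaled count of the trait-increasing allele at locus $j$, so a diploid locus takes the values $0,\frac12,1$. The phenotype is $Y=Y(G)$, where $Y(\cdot)$ is the schedule of potential outcomes and $0<\operatorname{Var}(Y)<\infty$. As in Lei et al. (2026), we assume throughout that

$$G,\ G',\ Y(\cdot)\text{ are independent given }X,\qquad G'\overset d=G\mid X. \tag*{[C1]}$$

Counterfactual heritability is

$$\xi=\frac{\operatorname{Var}\{Y(G)-Y(G')\}}{2\operatorname{Var}(Y)}.$$

Their Theorem 2.1 gives $\xi_l\le\xi\le\xi_u'$. Here $\xi_l$ is the value of $\xi$ when the potential outcomes are comonotonic given $X$, and $\xi_u'=\mathrm E\{\operatorname{Var}(Y\mid X)\}/\operatorname{Var}(Y)$.

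Order the genotypes coordinatewise. We call the schedule *monotone* if, almost surely,

$$Y(g)\le Y(g')\quad\text{for all }g\le g'\text{ in }\mathcal G_X. \tag*{[C2]}$$

The size of an allelic effect may depend on the environment and on the other loci, but its sign may not.

Let $M=\mathrm E\{Y(G)\mid Y(\cdot),X\}$ be an individual's phenotype averaged over the genotypes they could have received. Let $v(x)$ be the infimum of $\operatorname{Var}(M\mid X=x)$ over monotone schedules in which each $Y(g)$ has the observed distribution of $Y$ given $G=g,X=x$.

**Proposition 2.1.** *If the distribution of $(X,G,Y)$ is compatible with [C2], the possible values of $\xi$ under [C2] form the interval $[\xi_l,\xi_m]$, where*

$$\xi_m=\xi_u'-\frac{\mathrm E\{v(X)\}}{\operatorname{Var}(Y)}. \tag*{[1]}$$

The gain from monotonicity is therefore $\xi_u'-\xi_m$. Proofs are collected in the Appendix.

For a binary trait, [C2] determines the joint distribution of $Y(g)$ and $Y(g')$ whenever $g\le g'$. With one locus all genotypes are comparable, so $\xi_m=\xi_l$. With many loci two genotypes are rarely comparable, but the constraint can still pass through other genotypes.

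**Example 2.1.** Let $X$ be empty and $G$ uniform on $\{0,1\}^d$, with $d$ odd. Suppose the risk of a disease is $3/4$ when $\sum_jg_j>d/2$ and $1/4$ otherwise. Ordered variables with equal means coincide almost surely. So [C2] forces $Y(g)=Y(\mathbf 1)$ in the first case and $Y(g)=Y(\mathbf 0)$ in the second. Hence $\xi=1/2$ is identified for every $d$.

### 2.2 Identifying power of monotonicity

In Example 2.1 an allele has no effect in most genetic backgrounds. In standard polygenic models it has some effect in all of them. Write $q_g(y)=\mathbb P(Y>y\mid G=g,X=x)$. Suppose that for each $x$ there is a vector $b=b(x)\in[0,\infty)^d$ with

$$q_{g'}(y)\{1-q_g(y)\}\ \ge\ e^{b^T(g'-g)}\,q_g(y)\{1-q_{g'}(y)\}\quad\text{for all }g\le g'\text{ and all }y. \tag*{[C3]}$$

Thus $b_j$ is a lower bound on the log odds ratio at locus $j$. This condition concerns only the observed distribution. Define

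$$D=\sum_{j=1}^d b_j(X)(G_j-G_j')^2,\qquad J(g,x)=\int_{\mathbb R}\big[q_g(y)\{1-q_g(y)\}\big]^{1/4}dy.$$

The first is a weighted genetic distance between the two twins. The second measures residual spread and is finite if $Y$ has a moment of order greater than four.

**Theorem 2.1.** *Suppose [C3] holds and $J$ is finite. Then the data are compatible with [C2], and*

$$0\le\xi_u'-\xi_m\le\frac{\mathrm E\{J(G,X)\,J(G',X)\,e^{-D/48}\}}{2\operatorname{Var}(Y)}.$$

*If $0\le Y\le1$, the right side is at most $\mathrm E(e^{-D/48})/\{4\operatorname{Var}(Y)\}$.*

The theorem places no restriction on the distribution of $G$ given $X$. It applies both within families and in populations.

**Example 2.2.** Suppose $Y$ given $G=g,X=x$ is distributed as $h\{f(g,x)+\varepsilon\}$, where $h$ is nondecreasing and $\varepsilon\sim\mathrm N(0,\sigma^2)$. Suppose also that

$$f(g',x)-f(g,x)\ge\beta^T(g'-g)\quad\text{for }g\le g',$$

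with $\beta\ge0$. This includes the additive and liability-threshold models, with any monotone epistasis added. Then [C3] holds with $b=\sqrt{8/\pi}\,\beta/\sigma$.

Under the usual polygenic scaling, $\beta_j/\sigma$ is of order $d^{-1/2}$. If the twins differ at a fixed fraction of the loci with probability tending to one, then $D$ grows like $\sqrt d$. Hence $\xi_u'-\xi_m\to0$, both for $h(z)=z$ and for a disease of fixed prevalence.

The next example shows that exponential decay is the correct order.

**Example 2.3.** Let $X$ be empty, $G$ uniform on $\{0,1\}^d$, and $Y$ binary with

$$\operatorname{logit}\mathbb P(Y=1\mid G=g)=\alpha+\sum_jb_j(g_j-\tfrac12),\qquad 0\le b_j\le1.$$

With $B=\sum_jb_j$,

$$e^{-|\alpha|-B/2}\ \le\ 4\operatorname{Var}(Y)(1-\xi_m)\ \le\ e^{-B/100}. \tag*{[2]}$$

If $\alpha$ is fixed and $b_j=d^{-3/4}$, then $\xi_l\to0$ and $\xi_m\to1$. In the limit, monotonicity excludes no value of $\xi$.

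## 3 Tight bounds within a family

### 3.1 Comparison with narrow-sense heritability

Let $X$ contain the parental haplotypes. Let $G_j$ indicate whether the trait-increasing allele is transmitted at the $j$th heterozygous parental site, counting maternal and paternal sites separately. A gamete and its complement are equally likely under Mendelian inheritance, so we assume

$$\mathbb P(G=g\mid X)=\mathbb P(G=\mathbf 1-g\mid X)>0\quad\text{for all }g\in\{0,1\}^d. \tag*{[C4]}$$

This allows any recombination process under which every transmission pattern is possible.

**Theorem 3.1.** *Assume [C4]. Suppose $Y$ given $G=g,X=x$ is distributed as $\alpha+\beta^Tg+\varepsilon$, where $\beta\ge0$ and $\varepsilon$ has a symmetric unimodal density. The coefficients and the density may depend on $x$. With $L=\frac12\sum_j\beta_j$,*

$$\xi_m=\xi_u'-\frac{\mathrm E\{(|\varepsilon|-L)_+^2\}}{\operatorname{Var}(Y)}.$$

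The case $d=1$ follows from Rogers (1999) or Nutz and Wang (2022). For general $d$, the proof shows that the two extreme genotypes alone determine the correction, although all $2^d$ marginals must be matched.

Without monotonicity, $\xi_u'$ is attained by $Y(g)=\alpha+\beta^Tg+(2g_1-1)\varepsilon$. The correction term is therefore exactly the gain from [C2]. It is zero if and only if $|\varepsilon|\le L$ almost surely.

**Example 3.1.** Consider a single cross, so that $X$ is empty, with $d$ unlinked sites of equal effect and normal residuals. Then $\xi_l$ equals the narrow-sense heritability $h^2$. Putting $z^2=L^2/\operatorname{Var}(\varepsilon)=dh^2/(1-h^2)$ in Theorem 3.1 gives

$$\xi_m=1-2(1-h^2)\{(1+z^2)\Phi(-z)-z\phi(z)\},$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. Table 1 shows that a few dozen sites can make the assumption nearly useless.

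*Table 1: The tight upper bound $\xi_m$ in Example 3.1.*

| | $d=1$ | $d=4$ | $d=16$ | $d=36$ | $d=196$ |
|---|---|---|---|---|---|
| $h^2=0.02$ | 0.224 | 0.393 | 0.641 | 0.799 | 0.989 |
| $h^2=0.2$ | 0.665 | 0.879 | 0.991 | 1.000 | 1.000 |

### 3.2 Comparison with the Efron–Stein bound

Now let $Y$ be binary, $X$ empty and $G$ uniform on $\{0,1\}^d$, as in a single cross with unlinked sites. Suppose we know only the prevalence $K\in(0,1)$ and the risk differences

$$\Delta_j=\mathbb P(Y=1\mid G_j=1)-\mathbb P(Y=1\mid G_j=0),\qquad\Delta=\sum_j\Delta_j.$$

Under [C2], $\Delta_j$ is the probability that switching site $j$ changes the outcome. The Efron–Stein inequality then gives $\xi\le\Delta/\{4K(1-K)\}$.

To state the tight bound, let $\tau_n(t)$ be the distance from $t$ to the nearest multiple of $2^{-n}$. Put

$$T_N(t)=\sum_{n=0}^{N-1}\tau_n(t),\qquad T(t)=\sum_{n=0}^\infty\tau_n(t).$$

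The function $T$ is Takagi's continuous, nowhere differentiable function. Define

$$\xi_T=\frac1{K(1-K)}\sum_{n=0}^\infty2^{-n-1}\min\Big\{\tau_n(K),\ \big(\tfrac\Delta2-T_n(K)\big)_+\Big\}.$$

**Theorem 3.2.** *In this setting, [C2] implies $\xi\le\xi_T$. Moreover, $\xi_T<1$ if $\Delta<2T(K)$, and $\xi_T=1$ otherwise.*

*Conversely, let $K\in(0,1)$ and $\Delta_1,\dots,\Delta_d\ge0$ be given, with $\Delta>0$ and $\max_j\Delta_j\le\Delta/n$ for an integer $n\ge1$.*

1. *If $\Delta\le2T_n(K)$, some monotone model with these summary statistics has $\xi=\xi_T$.*
2. *If $\Delta\ge2T(K)$ and $n$ is large enough in terms of $K$ and $\Delta$, some monotone model with these summary statistics has $\xi\ge1-4^{-n-1}/\{K(1-K)\}$.*

Thus, when the effects are spread over many sites, the summary statistics bound $\xi$ away from one exactly when $\Delta<2T(K)$.

**Example 3.2.** The bound $\xi_T$ equals the Efron–Stein bound when $\Delta\le2\min(K,1-K)$ and is smaller otherwise. For $K=0.01$ and $\Delta=0.04$, the Efron–Stein bound exceeds one, while $\xi_T=0.758$. This value is attained whenever no site contributes more than half of $\Delta$. The bound remains informative up to $\Delta=2T(0.01)\approx0.14$.

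## 4 Discussion

Knowing the direction of every allelic effect helps to bound counterfactual heritability when the effects have a small sum. For the polygenic models of Example 2.2, it has no identifying power in the limit. Variation in the *sizes* of allelic effects between individuals can account for nearly all the residual variance. An argument that $\xi$ is close to a classical heritability therefore needs more than the signs of those effects.

Several questions remain. We have not optimized the constant $1/48$. Theorem 3.2 is tight given the summary statistics, and the full distribution can say more, as Example 2.1 shows. If both parents are heterozygous at a locus and parent-of-origin effects are excluded, the bounds of Section 3 remain valid, but we do not claim that they are tight. Theorem 2.1 covers that case through unphased allele counts.

One could also assume that every individual ranks *all* genotypes in the same order. This identifies $\xi$ for binary traits. We leave the corresponding bound for quantitative traits open.

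## Appendix A: Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 2.1.* Given $X$ and $Y(\cdot)$, the variables $Y(G)$ and $Y(G')$ are IID with mean $M$. Also $\mathrm E(M\mid X)=\mathrm E(Y\mid X)$. Hence, as in Lemma A.3 of Lei et al. (2026),

$$\xi\operatorname{Var}(Y)=\mathrm E(Y^2)-\mathrm E(M^2)=\mathrm E\{\operatorname{Var}(Y\mid X)\}-\mathrm E\{\operatorname{Var}(M\mid X)\}. \tag*{[A.1]}$$

For each $x$, the monotone couplings of the observed marginals form a convex, weakly compact set. On this set $\mathrm E(M^2\mid X=x)$ is affine and lower semicontinuous, so $v(x)$ is attained.

Compatibility with [C2] makes the marginals stochastically ordered. Their quantile coupling is then monotone, and it attains $\xi_l$. Mixtures give all intermediate values. ∎

To prove Theorem 2.1, we reveal the environment in small steps. Each step makes the phenotype more predictable from the genotype, leaves the overall mean unchanged, and uses up a little of one log odds ratio. The steps use the maps

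$$\psi_a(u)=u+au(1-u),\qquad u\in[0,1],\ a\in[-1,1].$$

Three ingredients come from elsewhere. The maps $\psi_{\pm1}$ and the potential $\sqrt{u(1-u)}$ are used in channel polarization (Arıkan, 2009; Arıkan and Telatar, 2009). Their expansion of log odds goes back to Moore and Shannon (1956). Rounding by a martingale that preserves linear constraints is the idea of balanced sampling (Deville and Tillé, 2004).

**Lemma A.1.** *Let $a,a'\in[-1,1]$ and $\Theta(u,u')=\{u(1-u)u'(1-u')\}^{1/4}$.*

*(i) The map $\psi_a$ is an increasing bijection of $[0,1]$ with derivative at most $2$. For $0<u<1$, the function*

$$\ell(a,u)=\operatorname{logit}\psi_a(u)-\operatorname{logit}u$$

*is nondecreasing in both arguments, and $\partial_a\ell\le1/(1-|a|)$ for $|a|<1$.*

*(ii) Let $0<\delta<1$. Let $S=1$ with probability $\delta/(1+\delta)$, and $S=-\delta$ otherwise. Then $\mathrm E(S)=0$ and*

$$\mathrm E\,\Theta\{\psi_{Sa}(u),\psi_{Sa'}(u')\}\le\Big\{1-\frac{\delta(a-a')^2}{48}\Big\}\Theta(u,u').$$

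*Proof.* Put $s=1+a(1-u)$ and $t=1-au$. Then $\psi_a(u)=us$ and $1-\psi_a(u)=(1-u)t$. Part (i) follows from

$$\psi_a'(u)=1+a(1-2u),\qquad\ell=\log\frac st,\qquad\partial_u\ell=\frac{a^2}{st},\qquad\partial_a\ell=\frac{1-u}s+\frac ut,$$

together with $s,t\ge1-|a|$.

For (ii), note that $s-t=a$ and $(\sqrt s+\sqrt t)^2\le2(s+t)\le6$. Hence

$$\sqrt{st}=\frac{s+t}2-\frac{a^2}{2(\sqrt s+\sqrt t)^2}\le1+\frac{a(1-2u)}2-\frac{a^2}{12}.$$

The same holds for $(a',u')$. By the inequality of arithmetic and geometric means,

$$\Theta\{\psi_a(u),\psi_{a'}(u')\}\le\Theta(u,u')\Big\{1+\frac{a(1-2u)+a'(1-2u')}4-\frac{a^2+a'^2}{24}\Big\}.$$

Replace $(a,a')$ by $(Sa,Sa')$ and take expectations. The claim follows from $\mathrm E(S)=0$, $\mathrm E(S^2)=\delta$ and $a^2+a'^2\ge(a-a')^2/2$. ∎

*Proof of Theorem 2.1.* Fix $x$ and write $\mu(g)=\mathbb P(G=g\mid X=x)$. A *state* is a family $q=(q_g)_{g\in\mathcal G_x}$ of survival functions with finite second moments. Its *mean* is the mean of the mixture $\sum_g\mu(g)q_g$. It has *slope* $b\ge0$ if it satisfies [C3]. Write $J_g(q)=\int\{q_g(1-q_g)\}^{1/4}dy$.

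**One step.** Fix a state $q$, a locus $j$ and $\delta\in(0,1)$. Let $\gamma_g=\int q_g(1-q_g)\,dy$, which is finite. Since $0\le g_j\le1$, we can choose $c\in[0,1]$ such that

$$\sum_g\mu(g)\gamma_g(g_j-c)=0. \tag*{[A.2]}$$

Put $a_g=g_j-c$. Draw one variable $S$ as in Lemma A.1, common to all genotypes, and set

$$\tilde q_g=\psi_{Sa_g}\circ q_g.$$

By part (i) of the lemma, $\tilde q_g$ is the survival function of a probability measure bounded by twice the original one. So $\tilde q$ is a state. It has four properties.

(a) *For all $g$ and $y$, $\mathrm E\,\tilde q_g(y)=q_g(y)$.* This holds because $\mathrm E(S)=0$.

(b) *For either value of $S$, the states $\tilde q$ and $q$ have the same mean.* The mean at genotype $g$ changes by $\int(\tilde q_g-q_g)\,dy=Sa_g\gamma_g$. These changes cancel by [A.2].

(c) *If $q$ has slope $b$ with $b_j\ge\delta/(1-\delta)$, then $\tilde q$ has the slope obtained by subtracting $\delta/(1-\delta)$ from $b_j$.*

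To see this, take $g\le g'$ and put $u=q_g(y)$ and $u'=q_{g'}(y)$, so $u\le u'$. If $u=0$ or $u'=1$, the right side of [C3] vanishes before and after the step. Otherwise $0<u\le u'<1$, and the log odds ratio changes by

$$\ell(Sa_{g'},u')-\ell(Sa_g,u)\ \ge\ \ell(Sa_{g'},u)-\ell(Sa_g,u).$$

If $S=1$, this is nonnegative because $a_{g'}\ge a_g$. If $S=-\delta$, both first arguments lie in $[-\delta,\delta]$, so it is at least $-\delta(g_j'-g_j)/(1-\delta)$.

(d) *For all $g$ and $g'$,*

$$\mathrm E\{J_g(\tilde q)J_{g'}(\tilde q)\}\le\Big\{1-\frac{\delta(g_j-g_j')^2}{48}\Big\}J_g(q)J_{g'}(q).$$

This follows by applying Lemma A.1(ii) to $q_g(y)$ and $q_{g'}(y')$ and integrating over $(y,y')$. The constant $c$ cancels from $a_g-a_{g'}$, so the factor does not depend on the state.

**Iteration.** Start from the observed state $q$ and fix $n\ge1$. For each locus with $b_j>0$, take $n$ steps with $\delta_j=b_j/(n+b_j)$. At every step, recompute $c$ and draw an independent $S$. Call the final random state $q^*$.

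Since $n\delta_j/(1-\delta_j)=b_j$, property (c) applies at every step and $q^*$ has slope zero. That is, $q_g^*\le q_{g'}^*$ for $g\le g'$. By (d),

$$\mathrm E\{J_g(q^*)J_{g'}(q^*)\}\le J_g(q)J_{g'}(q)\exp\Big\{-\frac1{48}\sum_jn\delta_j(g_j-g_j')^2\Big\}. \tag*{[A.3]}$$

**The schedule.** Let $U$ be an independent uniform variable on $(0,1)$. Let $Y(g)$ be the $U$-quantile of the distribution with survival function $q_g^*$. This schedule is monotone, and by (a) it has the observed marginals.

By (b), $\mathrm E(M\mid q^*)$ is constant. Therefore

$$\operatorname{Var}(M)=\sum_{g,g'}\mu(g)\mu(g')\,\mathrm E\big[\operatorname{Cov}\{Y(g),Y(g')\mid q^*\}\big].$$

The covariance of two indicators with means $u$ and $u'$ is at most $\Theta(u,u')^2$, which is at most $\Theta(u,u')/2$. Hoeffding's covariance identity now gives

$$\operatorname{Cov}\{Y(g),Y(g')\mid q^*\}=\iint\operatorname{Cov}\big(1_{\{Y(g)>y\}},1_{\{Y(g')>y'\}}\mid q^*\big)\,dy\,dy'\le\tfrac12J_g(q^*)J_{g'}(q^*).$$

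Combine this with [A.3] and let $n\to\infty$, so that $n\delta_j\to b_j$. We obtain

$$v(x)\le\tfrac12\,\mathrm E\{J(G,x)J(G',x)e^{-D/48}\mid X=x\}.$$

Equation [1] gives the theorem. If $0\le Y\le1$, then $J\le2^{-1/2}$, which gives the last assertion. ∎

*Derivation of Example 2.2.* A square of half-width $|z|$ contains the disc of radius $|z|$. Comparing their standard Gaussian measures gives $\{2\Phi(z)-1\}^2\ge1-e^{-z^2/2}$. Hence

$$\frac d{dz}\operatorname{logit}\Phi(z)=\frac{\phi(z)}{\Phi(z)\{1-\Phi(z)\}}\ge4\phi(z)e^{z^2/2}=\sqrt{8/\pi}.$$

For each $y$ there is a $c\in[-\infty,\infty]$ such that $q_g(y)=\Phi[\{f(g,x)-c\}/\sigma]$ for all $g$. Condition [C3] follows. ∎

*Derivation of Example 2.3.* Using $(1+e^{-t})/2\le e^{-t/2+t^2/8}$ and $b_j\le1$,

$$\mathrm E(e^{-D/48})=\prod_j\frac{1+e^{-b_j/48}}2\le e^{-B/100}.$$

Theorem 2.1 then gives the upper bound in [2].

Under [C2], $Y(\mathbf 0)=1$ implies $M=1$, and $Y(\mathbf 1)=0$ implies $M=0$. Each event has probability at least $\frac12e^{-|\alpha|-B/2}$. With $K=\mathrm E(Y)$, we have $K^2+(1-K)^2\ge\frac12$. So $\operatorname{Var}(M)\ge\frac14e^{-|\alpha|-B/2}$, which is the lower bound.

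Finally, write $p(g)$ for the risk. Since the logistic function is $\frac14$-Lipschitz,

$$2\operatorname{Var}(Y)\,\xi_l=\mathrm E|p(G)-p(G')|\le\tfrac14\Big(\tfrac12\sum_jb_j^2\Big)^{1/2}.$$

For $b_j=d^{-3/4}$ this tends to zero, while $B\to\infty$ and $\operatorname{Var}(Y)$ has a positive limit. ∎

### A.2 Proof of Theorem 3.1

Fix $x$. After subtracting a constant, $Y(g)$ must be distributed as $m(g)+\varepsilon$, where

$$m(g)=\sum_j\beta_j(g_j-\tfrac12)\in[-L,L].$$

By [C4], $\mathrm E(M)=0$. We show that $v(x)=\mathrm E(|\varepsilon|-L)_+^2$.

**Lower bound.** Monotonicity gives $Y(\mathbf 0)\le M\le Y(\mathbf 1)$. Hence

$$M^2\ge\{Y(\mathbf 0)\}_+^2+\{-Y(\mathbf 1)\}_+^2.$$

The right side has expectation $\mathrm E(\varepsilon-L)_+^2+\mathrm E(-\varepsilon-L)_+^2=\mathrm E(|\varepsilon|-L)_+^2$.

**Construction.** If $L=0$, take $Y(g)=\varepsilon$. Suppose $L>0$. A symmetric unimodal density is a mixture of uniform densities on intervals $[-r,r]$, a reduction also used by Rüschendorf and Uckelmann (2002). Both $\mathrm E(M^2)$ and the lower bound are linear under mixing. So we may assume $\varepsilon\sim\mathrm{Unif}[-r,r]$, for which the lower bound is $(r-L)_+^3/(3r)$.

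Call a function of $g$ *odd* if it changes sign under $g\mapsto\mathbf 1-g$. Let $s:\{0,1\}^d\to\{-1,1\}$ be odd and nondecreasing, and let $A:[-L,L]\to[0,\infty)$ be nondecreasing. Consider

$$Y(g)=s(g)\,A\{s(g)m(g)\}. \tag*{[A.4]}$$

This schedule is nondecreasing on each of the sets $\{s=-1\}$ and $\{s=1\}$. It is nonpositive on the first and nonnegative on the second, so it is monotone. It is also odd, so $M=0$ by [C4].

Let $U\sim\mathrm{Unif}[0,1]$. Independently, choose a site $I$ with $\mathbb P(I=j)=\beta_j/(2L)$. For fixed $g$, writing $m=m(g)$,

$$\mathbb P(g_I=1)=\frac{L+m}{2L}.$$

*Case 1: $r\ge L$.* With probability $1-L/r$, let the schedule be a constant drawn uniformly from $[L-r,r-L]$. This contributes density $1/(2r)$ on that interval. With probability $L/r$, use [A.4] with

$$s(g)=2g_I-1,\qquad A(t)=r-L+U(L+t).$$

This spreads mass $(L+m)/(2r)$ uniformly over $[r-L,r+m]$, and mass $(L-m)/(2r)$ uniformly over $[m-r,L-r]$. Altogether $Y(g)\sim\mathrm{Unif}[m-r,m+r]$.

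Only the constant schedules contribute to $M$. Therefore

$$\mathrm E(M^2)=\Big(1-\frac Lr\Big)\frac{(r-L)^2}3=\frac{(r-L)^3}{3r}.$$

*Case 2: $r<L$.* Draw $W\in(0,r]$, independently of $(U,I)$, with

$$\mathbb P(W>w)=\frac{L(r-w)}{r(L-w)},\qquad0\le w\le r.$$

This function decreases from one to zero because $r<L$. Use [A.4] with

$$s(g)=\begin{cases}-1,&m(g)\le-W,\\2g_I-1,&|m(g)|<W,\\1,&m(g)\ge W,\end{cases}\qquad A(t)=(1-U)(t-r)_++U(t+r)_+.$$

The function $s$ is odd and nondecreasing. For $m\ge0$,

$$\mathbb P\{s(g)=-1\}=\mathbb P(W>m)\,\frac{L-m}{2L}=\frac{(r-m)_+}{2r}.$$

This is the probability that a $\mathrm{Unif}[m-r,m+r]$ variable is negative. By oddness, the sign probabilities also agree for $m\le0$.

Given $s(g)$, formula [A.4] has that uniform distribution conditioned on the corresponding sign. So $Y(g)\sim\mathrm{Unif}[m-r,m+r]$, and $M=0$. The lower bound is attained in both cases. ∎

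### A.3 Proof of Theorem 3.2

For $f:\{0,1\}^n\to\{0,1\}$, let $\bar f$ be its mean under uniform input. Let $\operatorname{Inf}(f)$ be the sum over $j$ of the probability that switching coordinate $j$ changes $f$. We use the edge-isoperimetric theorem of Harper (1964) in its Takagi form (Guu, 2000; Lev, 2015, Theorem 2 and Corollary 1 of the arXiv version):

$$\operatorname{Inf}(f)\ge2T(\bar f). \tag*{[A.5]}$$

For each multiple $t$ of $2^{-n}$ in $[0,1]$, equality holds for the lexicographic function

$$f_t(g)=1\Big\{\sum_{i=1}^n2^{-i}g_i\ge1-t\Big\},$$

which is monotone and has mean $t$.

**Lemma A.2.** *On $[0,1]$ we have $t(1-t)=\sum_{n\ge0}2^{-n-1}\tau_n(t)$. For every $N\ge0$, the function*

$$\varphi_N(t)=\sum_{n=0}^{N-1}(2^{-n-1}-2^{-N-1})\tau_n(t)$$

*is concave, and $t(1-t)\le\varphi_N(t)+2^{-N-1}T(t)$.*

*Proof.* The series is the classical dyadic expansion of the parabola. On an interval of length $2^{-n}$, the parabola exceeds its chord by $4^{-n-1}$ at the midpoint. By induction, the first $N$ terms interpolate it linearly at the multiples of $2^{-N}$. Letting $N\to\infty$ gives the identity. The inequality follows because $2^{-n-1}\le2^{-N-1}$ for $n\ge N$.

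The function $\varphi_N$ is piecewise linear. Each interior kink is an odd multiple of $2^{-k-1}$ for some $0\le k<N$. At such a point the slope of $\tau_n$ changes by $0$ if $n<k$, by $-2$ if $n=k$, and by $2$ if $n>k$. So the slope of $\varphi_N$ changes by

$$-2(2^{-k-1}-2^{-N-1})+2\sum_{n=k+1}^{N-1}(2^{-n-1}-2^{-N-1})=-(N-k)2^{-N}<0.$$

Hence $\varphi_N$ is concave. ∎

**Upper bound.** The schedule is a random monotone Boolean function $f$, with $M=\bar f$. Monotonicity, [C1] and [A.1] give

$$\mathrm E(M)=K,\qquad\mathrm E\operatorname{Inf}(f)=\Delta,\qquad K(1-K)\,\xi=\mathrm E\{M(1-M)\}.$$

By Lemma A.2, Jensen's inequality and [A.5], for every $N$,

$$\mathrm E\{M(1-M)\}\le\varphi_N(K)+2^{-N-2}\Delta=\sum_{n<N}2^{-n-1}\tau_n(K)+2^{-N-1}\Big\{\frac\Delta2-T_N(K)\Big\}. \tag*{[A.6]}$$

Suppose $\Delta<2T(K)$, and choose $N$ with $2T_N(K)\le\Delta<2T_{N+1}(K)$. The right side of [A.6] then equals $K(1-K)\xi_T$. It is less than $\sum_{n\le N}2^{-n-1}\tau_n(K)\le K(1-K)$, so $\xi\le\xi_T<1$.

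If $\Delta\ge2T(K)$, every minimum in the definition of $\xi_T$ equals $\tau_n(K)$. Then $\xi_T=1$ by Lemma A.2.

**Matching the risk differences.** Suppose $f$ is a random monotone function of $n$ variables with $\mathrm E(\bar f)=K$ and $\mathrm E\operatorname{Inf}(f)=\Delta$. The numbers $n\Delta_j/\Delta$ lie in $[0,1]$ and sum to $n$. They are therefore the inclusion probabilities of a random set of $n$ sites (Madow, 1949).

Draw this set independently of $f$, put it in uniformly random order, and apply $f$ to those sites. Each argument of $f$ is site $j$ with probability $\Delta_j/\Delta$. The resulting monotone schedule has $M=\bar f$, prevalence $K$, and risk difference $(\Delta_j/\Delta)\,\mathrm E\operatorname{Inf}(f)=\Delta_j$ at site $j$. It remains to choose $f$.

**Tightness.** Let $M_N$ be $K$ rounded at random to the adjacent multiples of $2^{-N}$, so that $\mathrm E(M_N)=K$. For $k<N$, the function $\tau_k$ is linear between these two points. For $k\ge N$, it vanishes at both. Hence

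$$\mathrm E\,T(M_N)=T_N(K),\qquad\mathrm E\{M_N(1-M_N)\}=\sum_{k<N}2^{-k-1}\tau_k(K). \tag*{[A.7]}$$

For part 1, choose $N<n$ and $\theta\in[0,1]$ with $\Delta/2=T_N(K)+\theta\tau_N(K)$. Let $M$ be distributed as $M_{N+1}$ with probability $\theta$ and as $M_N$ otherwise. Take the lexicographic function $f=f_M$. By [A.7] and equality in [A.5], $\mathrm E\operatorname{Inf}(f)=\Delta$ and

$$\mathrm E\{M(1-M)\}=\sum_{k<N}2^{-k-1}\tau_k(K)+2^{-N-1}\theta\tau_N(K)=K(1-K)\,\xi_T.$$

For part 2, take $M=M_n$, so that $\operatorname{Var}(M)\le4^{-n-1}$. The function $f_M$ has expected influence $2T_n(K)\le\Delta$. Let $f_M'$ indicate the $2^nM$ inputs with the most ones, breaking ties arbitrarily. It is also monotone with mean $M$. For $Z$ uniform on $\{0,1\}^n$ and independent of $M$,

$$\mathrm E\operatorname{Inf}(f_M')=2\,\mathrm E\Big\{f_M'(Z)\sum_{i=1}^n(2Z_i-1)\Big\}=\{2+o(1)\}\sqrt n\,\phi\{\Phi^{-1}(K)\}.$$

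The last step uses $|M-K|\le2^{-n}$, the central limit theorem and uniform integrability. This expected influence exceeds $\Delta$ for large $n$. A random choice between $f_M$ and $f_M'$ then has expected influence exactly $\Delta$, and

$$\xi=1-\frac{\operatorname{Var}(M)}{K(1-K)}\ge1-\frac{4^{-n-1}}{K(1-K)}.\qquad∎$$

## References

Arıkan, E. (2009). Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Transactions on Information Theory 55*, 3051–3073.

Arıkan, E. and E. Telatar (2009). On the rate of channel polarization. *IEEE International Symposium on Information Theory*, 1493–1495.

Côté, B. and R. Wang (2026). Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414.

Deville, J.-C. and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika 91*, 893–912.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics 9*, 586–596.

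Gao, Z., S. Ge, and J. Qian (2025). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. *Proceedings of AISTATS 2025*.

Gao, Z. and Q. Zhao (2024). Counterfactual explainability and analysis of variance. arXiv:2411.01625.

Gjuvsland, A. B., Y. Wang, E. Plahte, and S. W. Omholt (2013). Monotonicity is a key feature of genotype-phenotype maps. *Frontiers in Genetics 4*, 216.

Guu, C. J. (2000). The McFunction. *Discrete Mathematics 213*, 163–167.

Harper, L. H. (1964). Optimal assignments of numbers to vertices. *Journal of the Society for Industrial and Applied Mathematics 12*, 131–135.

Hashimoto, N., Y. Kawakami, and J. Tian (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762.

Lei, H., J. Shi, H. Cao, and Q. Zhao (2026). Heritability: a counterfactual perspective. arXiv:2605.24123.

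Lev, V. F. (2015). Edge-isoperimetric problem for Cayley graphs and generalized Takagi functions. *SIAM Journal on Discrete Mathematics 29*, 2389–2411. arXiv:1202.2566.

Lu, Z., Z. Geng, W. Li, S. Zhu, and J. Jia (2023). Evaluating causes of effects by posterior effects of causes. *Biometrika 110*, 449–465.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics 20*, 333–354.

Manski, C. F. (1997). Monotone treatment response. *Econometrica 65*, 1311–1334.

Moore, E. F. and C. E. Shannon (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute 262*, 191–208.

Nutz, M. and R. Wang (2022). The directional optimal transport. *Annals of Applied Probability 32*, 1400–1420.

Rogers, L. C. G. (1999). Fastest coupling of random walks. *Journal of the London Mathematical Society 60*, 630–640.

Rüschendorf, L. and L. Uckelmann (2002). Variance minimization and random variables with constant sum. In *Distributions with Given Marginals and Statistical Modelling*, 211–222. Kluwer.

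Tian, J. and J. Pearl (2000). Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence 28*, 287–313.

Zhou, L. and X. Sun (2026). Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.
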